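# How Large Must the Candidate Models Be? Sharp Limits of Quantile Model Averaging for Varying Coefficient Models with Normal Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Semiparametric model averaging approximates a joint conditional quantile by a constant-weight combination of varying coefficient quantile functions, each involving few covariates. We ask how many covariates a candidate must contain for this to work in every dimension. We work at the population level, with real weights and a free intercept function. Given the index variable, the covariates are normal with scaled condition number at most $\kappa$, and the error is independent of them. If their correlation does not depend on the index, candidates with at most $k$ covariates miss, in the worst case, exactly the fraction $1/T_k((\kappa+1)/(\kappa-1))$ of the attainable reduction in check loss, where $T_k$ is the Chebyshev polynomial. This holds at every quantile level and in every dimension $p>k$, so $k$ of order $\sqrt\kappa$ is necessary and sufficient. If the correlation may vary freely with the index, a dimension-free $k$ still suffices, but it is exponentially larger: as $\kappa\to\infty$, the worst-case fraction drops from one to zero at $\log k=(\pi^2/4+o(1))\sqrt\kappa$.

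**Keywords** Approximation error, condition number, model averaging, quantile regression, varying coefficient model

**MR(2010) Subject Classification** 62G08, 62C20, 41A25

## 1 Introduction

When a regression has very many covariates, one can fit many small models and combine their predictions. Li, Linton and Lu [12] approximated a conditional mean by an affine combination of univariate regressions. This idea was extended to ultrahigh dimension in [3] and to quantiles in [4]. Guo, Lv, Yang, Tu and Tian [8] introduced an index variable $U$ and used
$$Q_\tau(Y|X,U)\approx w_0+\sum_{j=1}^p w_jQ_\tau(Y|X_j,U),\tag{1.1}$$
where every candidate has a varying coefficient structure. The candidates in (1.1) change with $U$, while the weights do not.

The theory in [8] concerns estimation of the candidates and of the weights. Optimality results such as [1, 11] compare estimated weights with the best weights. Neither kind of result says how good the best weights are. We therefore ask how much (1.1) can lose, and how large the candidates must be to make the loss small for every $p$.

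Averages of regressions on subsets of the covariates were studied in [7]. For isotropic normal covariates, [10] related such averages to ridge regression, using subsets whose size is proportional to $p$. With determinantal probabilities, the average inverse of a principal submatrix is known explicitly [14, 15]. These averages have positive weights. We are not aware of published sharp approximation bounds for (1.1) or for its extension to larger candidates.

This paper gives such bounds for varying coefficient location models with conditionally normal covariates, allowing the intercept to depend on $U$. First, for a constant correlation matrix we find the exact worst-case loss. It does not depend on $p$, and candidates of size of order $\sqrt\kappa$ suffice. We also find the exact loss for nonnegative weights, for which enlarging the candidates to any size $o(p)$ gains nothing asymptotically in the worst case. Second, and mainly, we show that a correlation matrix varying with $U$ raises the required size to $\exp\{(\pi^2/4+o(1))\sqrt\kappa\}$. Below this threshold, even weights chosen with full knowledge of the distribution may capture only a vanishing fraction of the attainable gain. Finally, for normal errors and a bounded signal-to-noise ratio, we obtain a dimension-free approximation of all quantiles with one set of weights and no fitted intercept.

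Several ingredients come from elsewhere. The first result combines the determinantal identity in [14, 15] with the Chebyshev argument for inverses of band matrices [5]. For the second, we continue a Bernoulli average analytically in its sampling probability. Analyticity of this kind was proved by a different method for homogenized coefficients in [6]. Truncating a series after a change of variable is familiar from [2] and from optimal recovery [13]. The lower bound starts from Wachter's law [18].

Section 2 defines the regret and treats constant correlation. Section 3 treats varying correlation. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Model Averaging with a Constant Correlation Matrix

### 2.1 Candidate Models and Relative Regret

Fix $\tau\in(0,1)$. For $S\subseteq\{1,\ldots,p\}$ let $M_S=Q_\tau(Y|X_S,U)$. Thus $M_\emptyset=Q_\tau(Y|U)$, and the full set gives $m_\tau=Q_\tau(Y|X,U)$. An *average of order $k$* is a predictor
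$$f=w_0(U)+\sum_{1\le|S|\le k}w_SM_S,\tag{2.1}$$
with real constants $w_S$ and a measurable function $w_0$. The averages of order one include (1.1), so all our lower bounds apply to (1.1).

Let $R(f)=E\rho_\tau(Y-f)$, where $\rho_\tau(z)=z\{\tau-I(z<0)\}$. The *relative regret* is
$$r_k=\inf_f\frac{R(f)-R(m_\tau)}{R(M_\emptyset)-R(m_\tau)}\in[0,1],$$
with the infimum over (2.1). It is the fraction of the predictive value of $X$ that the best average misses.

For a positive definite $\Sigma$, let $\kappa(\Sigma)$ be the smallest condition number of $D\Sigma D$ over positive diagonal $D$. It depends only on the correlation matrix. Fix $\kappa>1$ and consider the following conditions.

- **(C1)** Given $U=u$, $X$ is $N(\mu(u),\Sigma(u))$ with $\Sigma(u)$ positive definite.
- **(C2)** $Y=\beta_0(U)+\beta(U)^\top X+\varepsilon$, where $\varepsilon$ and $X$ are independent given $U$. Also $E|Y|+E|\varepsilon|<\infty$ and $R(M_\emptyset)>R(m_\tau)$.
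- **(C3)** $\kappa(\Sigma(u))\le\kappa$ for all $u$.
- **(C4)** The correlation matrix of $\Sigma(u)$ does not depend on $u$.

Under (C1) and (C2), every $M_S$ is exactly a varying coefficient function, as [8] assumes for its candidates; see (A.1). The error law may be asymmetric and may depend on $U$. Example 4.2 of [8] satisfies all four conditions. Throughout, we put
$$a=\frac{\kappa+1}{\kappa-1}=\cosh\eta,\qquad \eta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Let $\mathcal K_p$ be the set of real symmetric $p\times p$ matrices with spectrum in $[a-1,a+1]$. Condition (C3) says that $\Sigma(u)\in\mathcal K_p$ after diagonal scaling.

### 2.2 Exact Worst-Case Regret

Write $\Sigma_S$ for a principal submatrix and $\Sigma_S^{-1}$ for its inverse padded with zeros. Define the orthogonal projections $P_S=\Sigma^{1/2}\Sigma_S^{-1}\Sigma^{1/2}$, with $P_\emptyset=0$, and
$$A_w(\Sigma)=\sum_{1\le|S|\le k}w_SP_S,\qquad \operatorname{err}(w,\Sigma)=\|I-A_w(\Sigma)\|,$$
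where $\|\cdot\|$ is the operator norm. Diagonal scaling conjugates all $P_S$ by one orthogonal matrix, so it leaves $\operatorname{err}$ unchanged.

**Proposition 2.1** *Let $\mathcal K$ be a compact convex set of positive definite $p\times p$ matrices. Consider the distributions satisfying (C1) and (C2) for which every $\Sigma(u)$ lies in $\mathcal K$ up to diagonal scaling. Over these distributions,*
$$\sup r_k=\min_w\max_{\Sigma\in\mathcal K}\operatorname{err}(w,\Sigma).$$
*The supremum is approached with uniform $U$, smooth $\beta(\cdot)$ and $\Sigma(\cdot)$, and normal errors of constant variance. The identity remains true if $w_S\ge0$ is required on both sides.*

In particular, the worst case does not depend on $\tau$.

**Theorem 2.2** *Let $p>k\ge1$, and take suprema over the distributions satisfying (C1)–(C4) with $p$ covariates.*

(i) *We have*
$$\sup r_k=\frac1{T_k(a)}=\frac1{\cosh(k\eta)}.$$
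*The upper bound is achieved by weights of the form $w_S=c_{|S|}\det\Sigma_S$, with $\Sigma$ scaled into $\mathcal K_p$.*

(ii) *If the weights must be nonnegative, the supremum is*
$$\frac{(\kappa-1)(p-k)}{2(p-1)+(\kappa-1)(p-k)}.$$

Thus univariate candidates are guaranteed exactly the fraction $2/(\kappa+1)$ of the attainable gain. Regret at most $\alpha\in(0,1)$ is guaranteed in all dimensions if and only if
$$k\ge\eta^{-1}\operatorname{arcosh}(1/\alpha).\tag{2.2}$$
As $\kappa\to\infty$, the right side is asymptotic to $\frac12\sqrt\kappa\operatorname{arcosh}(1/\alpha)$. By part (ii), negative weights are essential for this conclusion.

## 3 Model Averaging with a Varying Correlation Matrix

### 3.1 Weights Obtained by Extrapolation

We now drop (C4). Let $\mathcal R_k(\kappa)$ be the supremum of $r_k$ over all $p$ and all distributions satisfying (C1)–(C3). By Proposition 2.1, one set of weights must now serve every matrix in $\mathcal K_p$.

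Include each covariate independently with probability $t$. The expected projection is
$$G_\Sigma(t)=\sum_St^{|S|}(1-t)^{p-|S|}P_S=\sum_{m\ge1}G_mt^m.$$
We have $G_\Sigma(1)=I$, and $G_m$ involves only candidates of size at most $m$. Indeed, $\sum_{m\le k}c_mG_m=A_w(\Sigma)$ for
$$w_S=\sum_{m=|S|}^k(-1)^{m-|S|}\binom{p-|S|}{m-|S|}c_m.\tag{3.1}$$
Choosing these weights amounts to extrapolating $G_\Sigma$ to $t=1$ from its first $k$ derivatives at zero. The accuracy is governed by
$$\vartheta(h)=\prod_{j\ge0}\tanh^4\frac{(2j+1)\pi^2}{4h},\qquad h>0.$$

### 3.2 Asymptotic Theory

**Proposition 3.1** *We have $\mathcal R_1(\kappa)=(\kappa^2-1)/(\kappa^2+1)$. There is an absolute constant $c>0$ such that, for all $k\ge1$ and $0<h_1<\eta<h_2$,*
$$c\,(h_2-\eta)^7\,\vartheta(h_2)^{k+1}\le\mathcal R_k(\kappa)\le\frac{(a+1)\cosh h_1}{a-\cosh h_1}\,\vartheta(h_1)^{k+1}.$$
*Consequently $\mathcal R_k(\kappa)^{1/k}\to\vartheta(\eta)$ as $k\to\infty$.*

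For large $\kappa$, this lower bound leaves open whether small candidates could capture, say, half of the attainable gain. Our main result shows that they cannot.

**Theorem 3.2** *Fix $\epsilon\in(0,1)$ and let $\kappa\to\infty$ with $k=k(\kappa)$. The worst-case regret under (C1)–(C3) satisfies*
$$\mathcal R_k(\kappa)\longrightarrow\begin{cases}1,&\text{if }\log k\le(1-\epsilon)\,\pi^2\sqrt\kappa/4,\\[2pt]0,&\text{if }\log k\ge(1+\epsilon)\,\pi^2\sqrt\kappa/4.\end{cases}$$
*Hence, for every fixed $\alpha\in(0,1)$, the smallest $k$ that guarantees regret at most $\alpha$ in all dimensions is $\exp\{(\pi^2/4+o(1))\sqrt\kappa\}$.*

So far the intercept has been a free function of $U$. For normal errors, the null candidate $M_\emptyset$ can take its place, even though the intercept of $M_S$ is a nonlinear function of $P_S$.

**Theorem 3.3** *Assume (C1)–(C3). Suppose that $\varepsilon$ is $N(0,\sigma^2(U))$ given $U$, and that $0<\operatorname{Var}(Y|U)\le K\sigma^2(U)$ for a constant $K$. There are weights $w_S$, $0\le|S|\le k$, summing to one and depending only on $|S|$, $k$, $p$ and $K\kappa$, such that for every $\tau$,*
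$$E\Big\{\Big(\sum_{|S|\le k}w_SM_S-m_\tau\Big)^2\,\Big|\,U\Big\}\le\mathcal R_k(K\kappa)^2\,E\{(M_\emptyset-m_\tau)^2\,|\,U\}.$$

**Remark 3.4** The gap between (2.2) and Theorem 3.2 is caused entirely by the constancy of the weights. If they may depend on $\Sigma(U)$, applying Theorem 2.2 given $U$ restores the bound $1/T_k(a)$.

The lower bound in Theorem 3.2 uses large $p$ and smooth functions $\Sigma(u)$, with no uniform bound on their derivatives. If $\beta(u)$ has a fixed sparse support, the upper bounds need (C3) and (C4) only for the covariates in that support.

## 4 Examples

**Example 4.1** The table gives the limiting factor by which one more covariate per candidate multiplies the worst-case regret. The last two values of $\kappa$ bound the condition numbers of the autoregressive designs in [8], which have parameters $0.5$ and $0.7$.

| $\kappa$ | Constant correlation, $e^{-\eta}$ | Varying correlation, $\vartheta(\eta)$ |
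|---|---|---|
| $2$ | $0.172$ | $0.613$ |
| $9$ | $0.5$ | $0.9935$ |
| $289/9$ | $0.7$ | $0.999992$ |

A particular design can be much easier. For a first-order autoregression, the Markov property gives $\Sigma^{-1}=\sum_{j<p}\Sigma^{-1}_{\{j,j+1\}}-\sum_{1<j<p}\Sigma^{-1}_{\{j\}}$, so $r_2=0$ under (C1) and (C2).

**Example 4.2** The independence in (C2) cannot simply be dropped. Let $X\sim N(0,I_p)$, $V=p^{-1/2}\sum_jX_j$ and $Y=WV$. Here $W$ is Bernoulli$(2/3)$, and $W,X,U$ are independent. Then $E(Y|X)=\sum_jE(Y|X_j)$, so univariate averaging is exact for the mean. For $\tau=1/2$ we have $m_\tau=V$ and $M_\emptyset=0$.

Let $p\ge2k$ and $\Gamma=\{\max_j|X_j|\le\sqrt p/(4k)\}$. On $\Gamma$, for $|S|\le k$, each sign of $V$ has probability below $3/4$ given $X_S$. Hence all these $M_S$ vanish on $\Gamma$. Given $X$, the excess loss of predicting $c$ is at least $|V-c|/6$, with equality at $c=0$. By symmetry, $r_k\ge E(|V|I_\Gamma)/E|V|$, which tends to one as $p\to\infty$ for every fixed $k$.

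## 5 Conclusions

For varying coefficient location models with conditionally normal covariates, the candidate size needed in the worst case is controlled by the condition number, whatever the dimension. It is of order $\sqrt\kappa$ for constant correlation and $\exp\{(\pi^2/4+o(1))\sqrt\kappa\}$ for freely varying correlation. These results concern approximation only. Our averages may contain of order $p^k$ candidates with large weights of both signs, and we have not studied their sampling error.

## Appendix

**Proof of Proposition 2.1** Work given $U=u$, and put $Z=\Sigma^{-1/2}(X-\mu)$ and $v=\Sigma^{1/2}\beta$. Observing $X_S$ is equivalent to observing $P_SZ$, which is independent of $(\varepsilon,(I-P_S)Z)$. Hence
$$M_S=\beta_0+\beta^\top\mu+v^\top P_SZ+q_S,\tag{A.1}$$
where $q_S$ is the $\tau$-quantile of $\varepsilon+v^\top(I-P_S)Z$ given $U=u$.

With an independent standard normal $\zeta$, define
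$$D_u(\nu)=\min_cE\{\rho_\tau(\varepsilon+\nu\zeta-c)\,|\,U=u\}.$$
Then $R(m_\tau)=ED_U(0)$ and $R(M_\emptyset)=ED_U(\|v\|)$. The risk of (2.1), minimized over $w_0$, is $ED_U(\|(I-A_w)v\|)$.

Let $\mathcal E\le1$ be the asserted minimax value. It is attained, because the maps $\Sigma\mapsto A_w(\Sigma)$ form a closed cone in a finite-dimensional space. The function $D_u$ is convex and even. For a minimizing $w$ it follows that
$$D_u(\|(I-A_w)v\|)-D_u(0)\le D_u(\mathcal E\|v\|)-D_u(0)\le\mathcal E\{D_u(\|v\|)-D_u(0)\}.$$
Thus $r_k\le\mathcal E$.

Conversely, $\max_\Sigma\operatorname{err}(w,\Sigma)$ is the maximum of the affine functions $w\mapsto\tilde v^\top\{I-A_w(\Sigma)\}v$ over $\Sigma\in\mathcal K$ and unit vectors $v,\tilde v$. Its subdifferential is the convex hull of the gradients of the active functions. The optimality condition at a minimizer therefore gives finitely many triples $(\Sigma_i,v_i,\tilde v_i)$ and probabilities $\pi_i$ such that, for every admissible $w$,
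$$\sum_i\pi_i\|\{I-A_w(\Sigma_i)\}v_i\|\ge\sum_i\pi_i\tilde v_i^\top\{I-A_w(\Sigma_i)\}v_i\ge\mathcal E.$$

Let $U$ be uniform on $[0,1]$. Choose a smooth path $(\Sigma(u),v(u))$ in the product of $\mathcal K$ and the unit ball that equals $(\Sigma_i,v_i)$ on an interval of length $(1-\delta)\pi_i$. Take $\varepsilon\sim N(0,\delta^2)$, so that $D_u(\nu)$ is a fixed multiple of $\sqrt{\delta^2+\nu^2}$. Then $r_k\ge(1-\delta)\mathcal E-\delta$. Let $\delta\to0$. □

**Proof of Theorem 2.2** By Proposition 2.1 applied to singletons, we must compute $\sup_{\Sigma\in\mathcal K_p}\min_w\operatorname{err}(w,\Sigma)$.

(i) Let $\lambda_j$ be the eigenvalues of $\Sigma$ and $e_m$ their elementary symmetric polynomials. Differentiate $\sum_Sz^{|S|}\det\Sigma_S=\det(I+z\Sigma)$ with respect to $\Sigma$ and compare coefficients. This gives
$$\sum_{|S|=m}(\det\Sigma_S)P_S=\sum_{i=1}^m(-1)^{i-1}e_{m-i}\Sigma^i,\tag{A.2}$$
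a matrix with eigenvalues $\lambda_je_{m-1}(\lambda_{-j})$. The system (A.2) is triangular. Hence the stated weights produce every polynomial in $\Sigma$ of degree at most $k$ without constant term. Choose $A_w=I-T_k(aI-\Sigma)/T_k(a)$, whose error is at most $1/T_k(a)$.

For the lower bound, let $W$ be the transition matrix of simple random walk on $\{0,\ldots,k\}$ with $W_{01}=W_{k,k-1}=1$. With $D=\operatorname{diag}(1,2,\ldots,2,1)$, the matrix $\Sigma=aI-D^{1/2}WD^{-1/2}$ belongs to $\mathcal K_{k+1}$. The vector $g_j=\cosh((k-j)\eta)$ satisfies $\{(aI-W)g\}_j=0$ for $j\ge1$. Column $0$ of $\Omega=\Sigma^{-1}$ is therefore proportional to $D^{1/2}g$. Together with the reflection symmetry, this gives
$$\Omega_{0k}/\Omega_{00}=1/\cosh(k\eta),\qquad\Omega_{kk}=\Omega_{00}.$$
Since $\Sigma$ is tridiagonal, $(\Sigma_S^{-1})_{0k}=0$ for every proper subset $S$. Let $x_j$ be column $j$ of $\Sigma^{-1/2}$. For every $w$,
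$$x_0^\top(I-A_w)x_k=\Omega_{0k},\qquad\|x_0\|^2=\|x_k\|^2=\Omega_{00}.$$
This proves the bound for $p=k+1$. For larger $p$, use $\Sigma\oplus aI$.

(ii) Put $\kappa'=\{\kappa(p-k)+k-1\}/(p-1)$. The asserted value is $(\kappa'-1)/(\kappa'+1)$. Scale the spectrum into $[1,\kappa]$. We claim that (A.2) with $m=k$ has condition number at most $\kappa'$; a positive multiple of it then gives the upper bound.

The claim is clear for $k=1$. For $k\ge2$, the ratio of its $i$th and $j$th eigenvalues is $(1+b/\lambda_j)/(1+b/\lambda_i)$, where $b=e_{k-1}/e_{k-2}$ is computed from the other $p-2$ eigenvalues. Counting terms gives $b\le\kappa(p-k)/(k-1)$. The ratio is thus at most $(1+b)/(1+b/\kappa)\le\kappa'$.

For the lower bound, take $\Sigma=\kappa I-(\kappa-1)\iota\iota^\top$ with $\iota=p^{-1/2}(1,\ldots,1)^\top$. If $1\le|S|=m\le k$, then $\iota^\top P_S\iota=m/\{\kappa p-(\kappa-1)m\}$ and $\operatorname{tr}P_S=m$. Hence
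$$\frac{\operatorname{tr}P_S-\iota^\top P_S\iota}{p-1}\ge\kappa'\,\iota^\top P_S\iota.$$
Nonnegative combinations inherit this inequality. Therefore $1+\operatorname{err}\ge\kappa'(1-\operatorname{err})$, as required. □

For $c\in\mathbb R^k$ and a smooth function $F$ on $[0,1]$, define
$$L_cF=F(1)-\sum_{m=1}^kc_mF^{(m)}(0)/m!.$$

**Lemma A.1** *We have $\mathcal R_k(\kappa)=\min_c\sup_p\max_{\Sigma\in\mathcal K_p}\|L_cG_\Sigma\|$.*

**Proof** Fix $p$. By convexity, averaging $w$ over permutations of the covariates does not increase $\max_{\mathcal K_p}\operatorname{err}(w,\Sigma)$. We may thus assume that $w_S$ depends only on $|S|$. All such weights have the form (3.1), which is triangular. By Proposition 2.1,
$$\mathcal R_k(\kappa)=\sup_p\min_c\max_{\Sigma\in\mathcal K_p}\|L_cG_\Sigma\|.$$

The sets $C_p=\{c:\max_{\mathcal K_p}\|L_cG_\Sigma\|\le\mathcal R_k(\kappa)\}$ are nonempty and closed. They decrease with $p$, because $G_{\Sigma\oplus a}(t)=G_\Sigma(t)\oplus t$. The subspaces $\{c:\sum c_mG_m=0\text{ on }\mathcal K_p\}$ also decrease, so they eventually equal a fixed subspace $\mathcal N$. For large $p$, the sets $C_p\cap\mathcal N^\perp$ are nonempty, compact and nested. They have a common point. □

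**Lemma A.2** *If $\Sigma\in\mathcal K_p$, $t\in\mathbb C$ and $b=|t|+|1-t|<a$, then $\|G_\Sigma(t)\|\le(a+1)b/(a-b)$.*

**Proof** Write $\Sigma=aI-J$ with $\|J\|\le1$, and let $B_S$ be the coordinate projection onto $S$. Then
$$\Sigma_S^{-1}=\sum_{n\ge0}a^{-n-1}B_S(JB_S)^n.$$

Put $\xi=(\sqrt t,\sqrt{1-t})^\top$. The matrix $\xi\xi^\top$, formed without conjugation, is idempotent. Its upper left entry is $t$ and its norm is $b$. Let $E_j$ act as this matrix on factor $j$ of $(\mathbb C^2)^{\otimes p}$. The operators
$$E_S=\prod_{j\in S}E_j\prod_{j\notin S}(I-E_j)$$
are idempotent, sum to $I$, and have pairwise products zero. Their upper left entries are $t^{|S|}(1-t)^{p-|S|}$.

The operator $\mathbf B=\sum_SB_S\otimes E_S$ is block diagonal with blocks $E_1,\ldots,E_p$, so $\|\mathbf B\|=b$. Moreover,
$$\mathbf B\{(J\otimes I)\mathbf B\}^n=\sum_SB_S(JB_S)^n\otimes E_S.$$
Taking the upper left entry in the second factor gives
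$$\Big\|\sum_St^{|S|}(1-t)^{p-|S|}B_S(JB_S)^n\Big\|\le b^{n+1}.$$
Sum over $n$ and use $\|\Sigma\|\le a+1$. □

Define the ellipse
$$\mathcal D_h=\{t:|t|+|1-t|\le\cosh h\}=\{\sin^2(\theta/2):0\le\operatorname{Re}\theta\le\pi,\ |\operatorname{Im}\theta|\le h\}.$$

**Lemma A.3** *There is a function $\phi_h$, analytic near $\mathcal D_h$ and real on $[0,1]$, that maps $\mathcal D_h$ bijectively onto the closed unit disc, with $\phi_h(0)=0$ and $\phi_h(1)=\vartheta(h)$. We have $\vartheta(h)\le1-e^{-\pi^2/(2h)}$. For $h\le1$ and $\theta$ as above,*
$$|1-\phi_h(\sin^2(\theta/2))|\le9\exp\{-\pi\operatorname{Re}\theta/(2h)\}.\tag{A.3}$$

**Proof** We use the classical map of an ellipse in the form
$$\phi_h(\sin^2(\theta/2))=\prod_{j\in\mathbb Z}\tanh^2\frac{\pi(\theta-2\pi j)}{4h}.$$
The product is analytic for $|\operatorname{Im}\theta|<2h$, even and $2\pi$-periodic. It therefore defines an analytic function of $t$. It has modulus one on the boundary of $\mathcal D_h$, and its only zero inside is a simple zero at $t=0$. The argument principle gives bijectivity. Setting $\theta=\pi$ gives $\vartheta(h)$, and keeping one factor gives the bound on $\vartheta(h)$.

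For $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$ and $|1-\tanh^2z|\le4e^{-2|\operatorname{Re}z|}$. Summing the latter bound over the factors proves (A.3). □

In the next three lemmas and their applications, write $\mathcal E=\mathcal R_k(\kappa)$ and $L=L_c$ for a minimizer in Lemma A.1. We also regard functions of $t$ as functions of $y=2t-1$. For $x,y\in[-1,1]$, put
$$\Delta=x^2+y^2-2axy+a^2-1,\qquad H_x(y)=\tfrac12\big(y-x-a+1+\sqrt\Delta\big).$$
Since $\Delta=(y-ax)^2+(a^2-1)(1-x^2)>0$, the function $H$ is smooth on the closed square. Also $H_x(-1)=0$ and $H_x(1)=1-x$.

**Lemma A.4** *We have $|Lt|\le\mathcal E$, and $|LH_x|\le(1-x)\mathcal E$ for $-1<x<1$.*

**Proof** The first claim follows from $G_{aI}(t)=tI$.

For the second we use Wachter's theorem [18]. Its formulation by projections is reviewed in [9, Section 1], and the transform of the limit law is computed in [17, Example 3.6.7]. Let $\Pi$ be a uniformly distributed orthogonal projection in $\mathbb R^p$ and $B$ a coordinate projection, whose ranks divided by $p$ tend to $s,t\in(0,1)$. Then, for $\lambda>0$,
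$$\frac1pE\operatorname{tr}(\lambda I+B\Pi B)^{-1}\to\frac{\lambda+2-s-t+\sqrt{\lambda^2+2\lambda(s+t-2st)+(s-t)^2}}{2\lambda(1+\lambda)}.$$

Take $s=(1+x)/2$, $\lambda=(a-1)/2$ and $\Sigma=2(\lambda I+\Pi)\in\mathcal K_p$. Subtract the contribution $(1-t)/\lambda$ of the omitted coordinates and divide by two. When $|S|/p\to t$, this gives
$$\frac1pE\operatorname{tr}\Sigma_S^{-1}\to\frac{ay-x+\sqrt\Delta}{2(a^2-1)}.$$
Now $2(I-\Pi)=(a^2-1)\Sigma^{-1}-(a-1)I$, while $\operatorname{tr}(\Sigma^{-1}P_S)=\operatorname{tr}\Sigma_S^{-1}$ and $\operatorname{tr}P_S=|S|$. The law of large numbers for $|S|$ yields
$$F_p(t):=\frac2pE\operatorname{tr}\{(I-\Pi)G_\Sigma(t)\}\to H_x(2t-1),\qquad0<t<1.$$

By Lemma A.2, the polynomials $F_p$ are uniformly bounded on a complex neighborhood of $[0,1]$. By Vitali's theorem, all their derivatives converge on $[0,1]$, so $LF_p\to LH_x$. Finally, $|LF_p|\le2p^{-1}\operatorname{rank}(I-\Pi)\,\mathcal E\to(1-x)\mathcal E$. □

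We next build test functions from mixtures of the $H_x$. Let $\psi_n$ be the Legendre polynomial with $\psi_n(1)=1$.

**Lemma A.5** *For $n\ge1$,*
$$\frac{d^2}{dy^2}\int_{-1}^1H_x(y)\psi_n'(x)\,dx=\ell_n\psi_n'(y),\qquad\text{where } e^{-n\eta}\le\ell_n\le1.$$

**Proof** Put $\Phi=\sqrt\Delta-a+xy$, so that $2H_x(y)=(1-x)(1+y)+\Phi$. The function $\Phi$ vanishes on the boundary of the square, and
$$(1-y^2)\Phi_{yy}=(1-x^2)\Phi_{xx}=(a^2-1)(1-x^2)(1-y^2)\Delta^{-3/2}.$$
Let $g(y)=\int\Phi(x,y)\psi_n'(x)\,dx$. Two integrations by parts and Legendre's equation give $(1-y^2)g''=-n(n+1)g$. The function $(1-y^2)\psi_n'(y)$ solves the same equation. The Wronskian of these two solutions is constant and vanishes at $y=1$, so they are proportional. This proves the identity for some $\ell_n$.

Evaluate it at $y=1$, where $\psi_n'(1)=n(n+1)/2$ and $\Delta=(a-x)^2$. Insert Rodrigues' formula
$$(1-x^2)\psi_n'(x)=\frac{(-1)^{n-1}n(n+1)}{2^nn!}\frac{d^{n-1}}{dx^{n-1}}(1-x^2)^n$$
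and integrate by parts $n-1$ times. With the substitution $\xi=(1-ax)/(a-x)$, we obtain
$$\ell_n=\frac{(n+1)(a^2-1)}{2^{n+1}}\int_{-1}^1\frac{(1-x^2)^n}{(a-x)^{n+2}}\,dx=\frac{n+1}2\int_{-1}^1\omega(\xi)^n\,d\xi,$$
where $\omega(\xi)=(1-\xi^2)/\{2(a-\xi)\}$.

Since $0\le\omega\le(1+\xi)/2$, we have $\ell_n\le1$. Also $\omega$ is concave, vanishes at $\pm1$, and satisfies $\omega(e^{-\eta})=e^{-\eta}$. It lies above the corresponding tent function, whose $n$th power has integral $2e^{-n\eta}/(n+1)$. □

**Lemma A.6** (i) *If $f(y)$ is a real polynomial of degree $d\ge1$ with $f(-1)=0$, then*
$$|Lf|\le\mathcal E\Big\{2|f'(-1)|+\int_{-1}^1(1-x)|f''(x)|\,dx+d^6(e^{d\eta}-1)\max_{[-1,1]}|f|\Big\}.$$

(ii) *Let $h>\eta$. If $F(t)$ is analytic near $\mathcal D_h$ and real on $[0,1]$, with $F(0)=0$, then for an absolute constant $C$,*
$$|LF|\le C\mathcal E(h-\eta)^{-7}\max_{\mathcal D_h}|F|.$$

**Proof** (i) Write $f'=\sum_{n<d}b_n\psi_n$ and put $m=\sum_{1\le n<d}b_n\ell_n^{-1}\psi_n'$. By Lemma A.5, $f-\int H_xm(x)\,dx$ is affine in $y$. It vanishes at $y=-1$, so it equals $\gamma t$. Evaluation at $y=1$ and Taylor's formula give
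$$\gamma=2f'(-1)+\int(1-x)(f''-m)\,dx.$$
Lemma A.4 now shows that
$$|Lf|\le\mathcal E\Big\{2|f'(-1)|+\int(1-x)|f''|\,dx+2\int(1-x)|m-f''|\,dx\Big\}.$$
Markov's inequality gives $|b_n|\le(2n+1)d^2\max|f|$. We also have $|\psi_n'|\le n(n+1)/2$ and $0\le\ell_n^{-1}-1\le e^{d\eta}-1$. Since $\sum_{n<d}n(n+1)(2n+1)\le d^4/2$, the claim follows.

(ii) Expand $F=\sum_{d\ge1}f_d\{T_d(y)-T_d(-1)\}$. The Chebyshev coefficients satisfy $|f_d|\le2e^{-dh}\max_{\mathcal D_h}|F|$ [16, Theorem 8.1]. The series converges uniformly near $[0,1]$, so $L$ applies termwise. By (i) and Markov's inequality, $|L\{T_d-T_d(-1)\}|\le8\mathcal Ed^6e^{d\eta}$. It remains to use $\sum_dd^6e^{-d(h-\eta)}\le C(h-\eta)^{-7}$. □

**Proof of Proposition 3.1** The matrix $G_1=\sum_jP_{\{j\}}$ has the spectrum of the correlation matrix, which lies in $[1/\kappa,\kappa]$. The matrices $aI\pm(2\iota\iota^\top-I)$ approach both endpoints as $p\to\infty$. By Lemma A.1,
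$$\mathcal R_1(\kappa)=\min_c\max_{1/\kappa\le\lambda\le\kappa}|1-c\lambda|=\frac{\kappa^2-1}{\kappa^2+1}.$$

For the upper bound, write $F=G_\Sigma\circ\phi_{h_1}^{-1}=\sum_{n\ge1}F_nz^n$ and $r=\vartheta(h_1)$, so that $F(r)=I$. Each $F_n$ is a real linear combination of $G_1,\ldots,G_n$, with coefficients independent of $\Sigma$ and $p$. The Fourier series of the Poisson kernel gives
$$I-\sum_{n=1}^k(r^n-r^{2k+2-n})F_n=r^{k+1}\int_{|z|=1}F(z)z^{-k-1}\frac{1-r^2}{|z-r|^2}\,\frac{|dz|}{2\pi}.$$
The kernel is a probability density, so Lemmas A.1 and A.2 give the bound.

For the lower bound, apply Lemma A.6(ii) to $\phi_{h_2}^{k+1}$. Its first $k$ derivatives vanish at zero, so $L\phi_{h_2}^{k+1}=\vartheta(h_2)^{k+1}$. The limit follows from the continuity of $\vartheta$. □

**Proof of Theorem 3.2** Note that $\pi^2/(2\eta)\sim\pi^2\sqrt\kappa/4$, and put $\delta=\epsilon/4$. Below, $c>0$ depends only on $\epsilon$, and $\kappa$ is large.

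Above the threshold, take $h_1=(1-\delta)\eta$ in Proposition 3.1. The prefactor is $O(\kappa)$, while Lemma A.3 gives
$$\vartheta(h_1)^{k+1}\le\exp\{-ke^{-\pi^2/(2h_1)}\}\le\exp(-e^{c\sqrt\kappa}).$$
Hence $\mathcal E\to0$.

Below the threshold, put $h=(1+\delta)\eta$, $\chi=\phi_h^{k+1}$ and $N=\lceil\log^2\kappa\rceil$. We bound $t^N(1-\chi)$ on $\mathcal D_h$. For $t=\sin^2(\theta/2)$ we have
$$|t|=\sin^2(\operatorname{Re}\theta/2)+\sinh^2(\operatorname{Im}\theta/2).$$
If $\operatorname{Re}\theta\le(1-\delta)\pi$, then $|t|\le1-c$ and $|1-\chi|\le2$. If $\operatorname{Re}\theta\ge(1-\delta)\pi$, then $|t|^N\le\cosh^{2N}(h/2)\le2$, and (A.3) gives
$$|1-\chi|\le9(k+1)\exp\Big\{-\frac{(1-\delta)\pi^2}{2(1+\delta)\eta}\Big\}\le e^{-c\sqrt\kappa}.\tag{A.4}$$
Thus $\max_{\mathcal D_h}|t^N(1-\chi)|$ decays faster than every power of $\kappa$. Since $\mathcal E\le1$, Lemma A.6(ii) gives $L\{t^N(1-\chi)\}\to0$.

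The first $k$ derivatives of $t^N\chi$ vanish at zero. Hence $L(t^N\chi)=\chi(1)$, which tends to one by (A.4). Adding the two limits gives $L(t^N)\to1$.

On the other hand, $f(y)=\{(1+y)/2\}^N$ is convex on $[-1,1]$, with $f'(-1)=0$ and $\int(1-x)f''\,dx=1$. Lemma A.6(i) yields
$$|L(t^N)|\le\mathcal E\{1+N^6(e^{N\eta}-1)\}=\mathcal E\{1+o(1)\}.$$
Therefore $\mathcal E\to1$. The last assertion of the theorem follows because $\mathcal R_k(\kappa)$ is nonincreasing in $k$. □

**Proof of Theorem 3.3** Take the weights (3.1) from a minimizer in Lemma A.1 for the condition number $K\kappa$, and put $w_\emptyset=1-\sum_{S\ne\emptyset}w_S$. Now write $\mathcal E=\mathcal R_k(K\kappa)$. Given $U$, let
$$s^2=\operatorname{Var}(Y|U),\qquad\gamma=\Sigma\beta,\qquad s_S^2=s^2-\gamma^\top\Sigma_S^{-1}\gamma.$$
In (A.1) we have $q_S=z_\tau s_S$, where $z_\tau$ is the standard normal quantile. Consequently
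$$\sum_{|S|\le k}w_SM_S-m_\tau=-v^\top(I-A_w)Z+z_\tau\Big\{s-\sigma-\sum_{1\le|S|\le k}w_S(s-s_S)\Big\}.\tag{A.5}$$
The first term has mean zero and variance at most $\mathcal E^2\|v\|^2$.

For $\lambda>0$, put $\Sigma^\lambda=\Sigma-\gamma\gamma^\top/(\lambda+s^2)$. Then $\Sigma/K\preceq\Sigma^\lambda\preceq\Sigma$, so $\kappa(\Sigma^\lambda)\le K\kappa$. The integral representation of the square root and the Sherman–Morrison formula give
$$s-s_S=\frac1\pi\int_0^\infty\Big(\frac1{\lambda+s_S^2}-\frac1{\lambda+s^2}\Big)\sqrt\lambda\,d\lambda=\frac1\pi\int_0^\infty\frac{\gamma^\top(\Sigma^\lambda)_S^{-1}\gamma}{(\lambda+s^2)^2}\sqrt\lambda\,d\lambda.$$
For the full set, the left side is $s-\sigma$. For every $\lambda$, the choice of weights ensures that
$$\Big|\gamma^\top(\Sigma^\lambda)^{-1}\gamma-\sum_{1\le|S|\le k}w_S\gamma^\top(\Sigma^\lambda)_S^{-1}\gamma\Big|\le\mathcal E\,\gamma^\top(\Sigma^\lambda)^{-1}\gamma.$$
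After integration, the expression in braces in (A.5) is at most $\mathcal E(s-\sigma)$ in absolute value. Since $E\{(M_\emptyset-m_\tau)^2|U\}=\|v\|^2+z_\tau^2(s-\sigma)^2$, the theorem follows. □
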